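# Backpropagation through Accelerated Equilibrium Computation Can Require Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accelerated softmin method that Sakaue and Nakamura proposed for Stackelberg models of combinatorial congestion games (CCGs). They expected its backpropagated derivatives to converge to the derivatives of the equilibrium, and they left the analysis open. We prove that (I) this convergence can be exponentially slow, although (II) it does occur for smooth costs with positive slopes. For (I), we construct routing games with $n$ edges and affine costs of slope one whose equilibria the method approximates in $\mathrm O(n)$ iterations. On all but a vanishing fraction of the parameter interval, the backpropagated gradient of the social cost nevertheless has the wrong sign for $2^{n^{\Omega(1)}}$ iterations. No admissible step-size schedule avoids this failure, whereas the unaccelerated softmin method needs only polynomially many iterations. For (II), we identify the limit at every parameter, without strict complementarity, and obtain the rate $T^{-2+o(1)}$ wherever the equilibrium is differentiable. Finally, we show that truncating backpropagation yields a polynomial bound at nondegenerate equilibria while preserving acceleration.

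## 1 Introduction

In a Stackelberg model of a CCG, a leader sets tolls or capacities, and selfish players respond by choosing paths, trees, or other sets of resources. A gradient method for the leader needs the derivative of the resulting equilibrium $y(\theta)$ with respect to the parameter $\theta$.

Sakaue and Nakamura [11] approximate $y(\theta)$ by the output $y_T(\theta)$ of $T$ accelerated softmin iterations, each evaluated on a zero-suppressed binary decision diagram (ZDD). They then differentiate $y_T(\theta)$ by backpropagation. Their $\mathrm O(1/T^2)$ guarantee concerns only the potential value at $y_T(\theta)$. They argue that acceleration also makes derivatives cheaper to obtain, and they pose the convergence of those derivatives as an open problem. Masiha et al. [6] recently cited this gap as a reason to use zeroth-order methods instead.

For contractive iterations, derivative errors may grow at first but then decay geometrically [7, 12]. It is thus natural to expect accurate derivatives soon after accurate iterates, at least for strongly convex quadratic potentials. We show that the two can be exponentially far apart.

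**Our contribution** is an exponential lower bound for this differentiation method, together with results that determine its limit and repair it.

- We construct routing games on which the method computes the equilibrium in linearly many iterations but needs $2^{n^{\Omega(1)}}$ iterations to recover even the sign of the leader's gradient (Theorem 1). The potential has identity Hessian, and the equilibrium is nondegenerate. The unaccelerated baseline of [11] is exponentially faster on these games (Proposition 1).
- We prove that the derivatives converge at every parameter, including degenerate ones, and that the limit is the true derivative whenever the latter exists (Theorem 2).
- We prove that differentiating only the last iterations gives an $\mathrm O(1/T^2)$ error, with a constant polynomial in $n$ and the nondegeneracy parameters (Theorem 3).

**Notation.** Let $[n]=\{1,\dots,n\}$, let $\mathbf 1_S$ be the indicator vector of $S$, and let $\|\cdot\|$ be the Euclidean or spectral norm. We take $\theta$ to be scalar, since Jacobians can be treated column by column. A dot denotes the total derivative in $\theta$.

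### 1.1 Problem setting

**CCGs and equilibria.** A unit mass of players chooses from $\mathcal S\subseteq2^{[n]}$, where $d=|\mathcal S|\ge2$. Feasible loads form the polytope $\mathcal C=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$. Resource $i$ has cost $\ell_i(y_i;\theta)$. We assume that $\ell_i$ is jointly $C^2$ and that $\partial\ell_i/\partial y_i>0$ on $[0,1]$. Both cost families in the experiments of [11] satisfy this. The equilibrium $y(\theta)$ is the minimizer over $\mathcal C$ of
$$f(y;\theta)=\sum_i\int_0^{y_i}\ell_i(u;\theta)\,\mathrm du .$$
We write $F(\theta)$ for the social cost $\sum_i\ell_i(y_i;\theta)y_i$ at $y(\theta)$, and $F_T(\theta)$ for its value at $y_T(\theta)$.

**The accelerated softmin method.** Let $\mu(c)$ be the mean of $\mathbf 1_S$ under the distribution proportional to $\exp(-c^\top\mathbf 1_S)$. Choose steps $q_t>0$ independent of $\theta$, and let $\tau_t=q_1+\dots+q_t$.

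> **Algorithm 1.** Set $c_0=0$ and $x_0=y_0=\mu(c_0)$. For $t=1,\dots,T$:
> 1. $w_t=(\tau_{t-1}y_{t-1}+q_tx_{t-1})/\tau_t$
> 2. $c_t=c_{t-1}+q_t\nabla f(w_t;\theta)$
> 3. $x_t=\mu(c_t)$
> 4. $y_t=(\tau_{t-1}y_{t-1}+q_tx_t)/\tau_t$

We write $z_t$ for the softmin distribution at $c_t$, and $Y_t=\tau_ty_t=\sum_{i=1}^tq_ix_i$. Define
$$L=\tfrac14\max_{y\in\mathcal C}\ \max_{S,S'\in\mathcal S}\ (\mathbf 1_S-\mathbf 1_{S'})^\top\nabla^2f(y;\theta)(\mathbf 1_S-\mathbf 1_{S'}).$$
A schedule is *admissible* if $Lq_t^2\le\tau_t$ for all $t$ and $\tau_t\to\infty$. Every admissible schedule satisfies
$$f(y_T;\theta)-f(y(\theta);\theta)\le\frac{\ln d}{\tau_T},\qquad \tau_T\le\frac{T^2}{L}.\tag{1}$$
The first bound is the usual guarantee [16, 18], which we recall in Lemma C1. The second follows from $\sqrt{\tau_t}-\sqrt{\tau_{t-1}}\le q_t/\sqrt{\tau_t}\le L^{-1/2}$.

The *standard* schedule is $q_t=\eta t$ with $0<\eta\le1/(4L)$. It is admissible and gives exactly the algorithm of [11]. The smoothness constant used there is at least $2L$, so we cover all the step sizes in their theorem.

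### 1.2 Related work

Convergence of unrolled derivatives is classical for contractions [3, 4] and extends to nonsmooth contractions [2]. Mehmood and Ochs [8] treat accelerated proximal methods under nondegeneracy. These results do not apply to Algorithm 1, whose dual iterates can be unbounded and whose output retains early iterates with polynomially small weights. Li et al. [5] unroll unaccelerated multiplicative weights in congestion games.

The initial growth of derivative errors, called the curse of unrolling, was analyzed for quadratics by Scieur et al. [12] and for contractions by Mehmood et al. [7]. Truncation is a known technique in the contractive setting [7, 13]. Our lower bound shows that on polytopes it can yield an exponential improvement.

The closest lower bound is due to Attia and Koren [1], who show exponential sensitivity of Nesterov's method to its initialization. Their objective is neither quadratic nor strongly convex, and it is built for a given step size and pair of trajectories. Vansover-Hager et al. [17] prove exponential initialization sensitivity for mirror descent, and one of their constructions also uses a clock. Our instances have identity Hessian and are hard for all admissible schedules and most parameters. Moreover, the error persists long after the iterates have become accurate.

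Chaos is known to arise from large multiplicative-weights steps in congestion games [10] and to damage unrolled gradients in learning [9]. Our expanding dynamics occur even with arbitrarily small steps. Creating exponentially many oscillations by repeated folding is a familiar idea from depth separations for neural networks [14].

## 2 Exponential lower bound for iterative differentiation

### 2.1 Technical overview

We regard $\tau_t$ as time and make Algorithm 1 carry out a computation before it settles at the equilibrium. The construction has three ingredients.

**A clock.** A branch containing $e^a$ paths of cost $b$ has softmin weight $e^{a-\tau_tb}$. A network of polynomial size can contain exponentially many paths, so it can force softmin to visit a prescribed sequence of branches at prescribed times.

**Amplification.** A short burst of flow on an edge remains in the running average $w_t$. Since $c_t$ accumulates costs evaluated at that average, the burst continues to raise the edge's cumulative cost after it has ended. We can therefore write a number onto a layer of edges, wait, and read it with large gain. A four-way softmin then approximates the doubling map $u\mapsto2u-\operatorname{sgn}u$. After $m$ layers, the derivative is about $2^m$ for most inputs.

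**Slow forgetting.** The last burst has weight proportional to $1/\tau_T$ in $y_T$. This suffices to erase its value in polynomial time, but erasing its derivative takes exponential time.

### 2.2 Lower bound

**Theorem 1.** *For every sufficiently large $m$, there is a routing game on a directed acyclic graph with one origin–destination pair, $n\le m^{\mathrm O(1)}$ edges, and costs*
$$\ell_e(y_e;\theta)=b_e+b'_e\theta+y_e\qquad(\theta\in[-1,1]),$$
*where $b_e,b'_e$ are integers with $|b'_e|\le b_e\le m^{\mathrm O(1)}$, such that the following hold.*

*(a) The equilibrium is independent of $\theta$. It puts mass $1/2$ on each of two paths, and every other path is more expensive by at least $1$. Moreover, $\dot F(\theta)=-1$.*

*(b) For every admissible schedule, there is a set $\Theta'\subseteq[-1,1]$ of relative measure at least $1-1/m$ such that, for all $\theta\in\Theta'$ and all $T\ge1$ with $\|y_T(\theta)-y(\theta)\|_\infty\le1/2$,*
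$$\|\dot y_T(\theta)-\dot y(\theta)\|_\infty\ge\frac{2^m}{T^2}\qquad\text{and}\qquad\dot F_T(\theta)\ge\frac{2^m}{T^2}-1 .$$

Appendix A gives the proof. For the standard schedule with $\eta=1/(4L)$, we have $L\le n/4$ and $\ln d\le n$, so (1) yields $\|y_T-y\|\le2n/T$. The computed gradient thus has the wrong sign on $\Theta'$ throughout the range
$$4n\le T<2^{m/2}=2^{n^{\Omega(1)}}.$$
Clipping does not change this sign, and a uniformly random parameter lies in $\Theta'$ with high probability. The ZDD size plays no role, since the paths of an acyclic graph have a ZDD of linear size.

### 2.3 Comparison with the unaccelerated method

The baseline in [11] is the softmin Frank–Wolfe method
$$\bar y_{t+1}=\frac{t}{t+2}\,\bar y_t+\frac{2}{t+2}\,\mu\bigl(\eta_0t\,\nabla f(\bar y_t;\theta)\bigr).$$
Its derivatives cannot explode for affine costs. Write $\|u\|_H^2=u^\top Hu$.

**Proposition 1.** *Suppose that the costs are affine in the loads, with $H=\nabla^2f$, and let $\eta_0\le1/L$. Then, for all $T\ge1$,*
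$$\|\dot{\bar y}_T\|_H\le2\max_{y\in\mathcal C}\|\partial_\theta\nabla f(y;\theta)\|_{H^{-1}} .$$
*On the games constructed for Theorem 1, the choice $\eta_0=1/L$ gives $\|\dot{\bar y}_T-\dot y\|\le n^{\mathrm O(1)}/T^2$ for every $\theta$.*

Appendix B gives the proof. Thus acceleration can slow differentiation by an exponential factor.

## 3 Convergence and truncation of the derivatives

### 3.1 Convergence guarantee

Fix $\theta$. Let $E$ be the linear space parallel to the smallest face of $\mathcal C$ containing $y(\theta)$. With $H=\nabla^2f(y(\theta);\theta)$ and $\beta=\partial_\theta\nabla f(y(\theta);\theta)$, define
$$J(\theta)=\operatorname*{argmin}_{u\in E}\ \tfrac12u^\top Hu+\beta^\top u .$$
This is the classical sensitivity formula on that face [15]. It is defined even where $y$ has a kink.

**Theorem 2.** *With the standard schedule, for every $\theta$,*
$$\|y_T(\theta)-y(\theta)\|=\mathrm O(T^{-2})\qquad\text{and}\qquad\dot y_T(\theta)\to J(\theta).$$
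*If $y$ has a two-sided derivative at $\theta$, then $J(\theta)=\dot y(\theta)$, and $\|\dot y_T(\theta)-\dot y(\theta)\|=\mathrm O(T^{-2+\epsilon})$ for every $\epsilon>0$.*

Appendix C gives the proof. Its main step is a Lyapunov function that improves the $\mathrm O(1/T)$ distance bound implied by (1) to $\mathrm O(1/T^2)$, even when some minimum-cost strategies are unused at every equilibrium.

By Theorem 1, the exponent $2$ is optimal, and the hidden constant in the derivative bound can be exponential. Positive slopes cannot be weakened to strict monotonicity. For two parallel edges with costs $1+(y_i-\frac12\mp\theta)^3$, we have $\dot y(0)=(1,-1)$ but $\dot y_T(0)=0$ for all $T$.

### 3.2 Implementation consideration: where to stop backpropagation

Let $J_{t_0,T}$ be the derivative of $y_T$ obtained by treating $c_{t_0},x_{t_0},y_{t_0}$ as constants. The forward computation is unchanged.

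Call the equilibrium *nondegenerate* if every minimum-cost strategy lies in the smallest face containing $y(\theta)$. Let $\gamma$ be the smallest positive excess cost of a strategy. Let $\lambda$ be the smallest positive eigenvalue of the covariance of $\mathbf 1_S$ under the maximum-entropy distribution with mean $y(\theta)$. If either quantity does not exist, set it to $1$.

**Theorem 3.** *Use the standard schedule at a nondegenerate equilibrium. Let $M\ge2$ bound $n$, $1/\eta$, $1/\gamma$, and $1/\lambda$. Suppose that $M$ also bounds the reciprocal slopes and the absolute first and second partial derivatives of all $\ell_i$ on $[0,1]\times\{\theta\}$. There is an absolute constant $a$ such that*
$$\|J_{t_0,T}-J(\theta)\|\le M^a/T^2$$
*whenever $T\ge2$ and $M^a\ln T\le T-t_0\le T/2$.*

The proof is also in Appendix C. On the games of Theorem 1 with $\eta=1/(4L)$, we have $M=n^{\mathrm O(1)}$. Truncation therefore reduces the required number of iterations from exponential to polynomial. It also suffices to store only $\lceil M^a\ln T\rceil$ iterations.

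## 4 Conclusion and discussion

We showed that the derivatives of the accelerated softmin method converge, as Sakaue and Nakamura expected, but can take exponentially long to do so. The cause is that the averaged output remembers a sensitive transient. Stopping backpropagation before it reaches that transient removes the effect.

Our results have several limitations. The hard games are specially constructed, and we have not optimized the exponent in $n^{\Omega(1)}$. We make no claim that the effect occurs on the benchmarks of [11]. The lower bound concerns the uniform initialization and schedules independent of $\theta$. The bound in Theorem 3 depends on $\gamma$ and $\lambda$, which can be very small in other games. It would be useful to determine whether random perturbation of all edge costs makes truncated backpropagation efficient on every CCG.

## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

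[2] J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.

[3] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1992.

[4] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.

[5] J. Li, J. Yu, Q. Wang, B. Liu, Z. Wang, and Y. Nie. Differentiable bilevel programming for Stackelberg congestion games. arXiv:2209.07618, 2022.

[6] S. Masiha, S. Elahi, N. Kiyavash, and P. Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277, 2026.

[7] S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[8] S. Mehmood and P. Ochs. Automatic differentiation of optimization algorithms with time-varying updates. arXiv:2410.15923, 2024.

[9] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

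[10] G. Palaiopanos, I. Panageas, and G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.

[11] S. Sakaue and K. Nakamura. Differentiable equilibrium computation with decision diagrams for Stackelberg models of combinatorial congestion games. *NeurIPS*, 2021. arXiv:2110.01773.

[12] D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. *NeurIPS*, 2022.

[13] A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] R. L. Tobin and T. L. Friesz. Sensitivity analysis for equilibrium network flow. *Transportation Science*, 1988.

[16] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

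[17] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

[18] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

# Appendix

Auxiliary notation is local to each appendix.

## A Proof of Theorem 1

Let $N$ be $m$ raised to a large constant integer power, and set
$$K=m^3,\qquad\Delta=N^{-2},\qquad B=N^6 .$$
We write $X\lesssim X'$, or $X=\mathrm O^*(X')$, if $|X|\le m^aX'$ for an absolute constant $a$. This constant is independent of $N$, $\theta$, the schedule, and all indices. We fix the exponent of $N$ last, so that $N$ dominates all these factors.

### A.1 Construction

We first use costs $b_e(\theta)+h_ey_e$ and normalize the slopes at the end. Unless specified otherwise, an edge has $b_e=0$ and $h_e=N^{-8}$. We call edges of slope $N^{-8}$ *light*. For $r\in\{\pm1\}^2$, define
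$$\kappa_r=r_1/K+Kr_2,\qquad\alpha_r=2Kr_1-r_2 .$$

**Layers.** Layer $k\in[m]$ consists of four disjoint edges $(k,r)$, called *rails*. Their slopes are
$$h^{(1)}=N^2,\qquad h^{(k+1)}=\bigl\lceil28K^2N^2/\ln(1+1/k)\bigr\rceil .$$
Rail $(1,r)$ has intercept $2K-\kappa_r\theta$. Join the head of $(k,r)$ to the tail of $(k+1,r')$ by $7K^3-K\alpha_r\kappa_{r'}$ parallel edges. These multiplicities are positive integers, and their sum over $r'$ is $28K^3$. There is also an *output edge* $o$ of slope $N^3$.

**Entrances and exits.** For $j=0,\dots,2m$, add vertices $\mathrm{in}_j$ and $\mathrm{out}_j$.

- If $j<2m$ is even, join $\mathrm{in}_j$ to $\mathrm{out}_j$.
- If $j=2k-1$ with $k<m$, join $\mathrm{in}_j$ to each tail in layer $k$, and join each head in layer $k+1$ to $\mathrm{out}_j$.
- If $j=2m-1$, join $\mathrm{in}_j$ to each tail in layer $m$. Join the head of $(m,r)$ to the tail of $o$ if $r_1=1$, and to $\mathrm{out}_j$ otherwise. Join the head of $o$ to $\mathrm{out}_j$.
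- If $j=2m$, join $\mathrm{in}_j$ to the tail of $o$, and the head of $o$ to $\mathrm{out}_j$.

**Clock.** Set $s_{2k-1}=k$ and $s_{2k}=k+\Delta$ for $k\in[m]$. A *branch of index $j$* consists of one *clock edge* of intercept $(2m-j)B$, followed in series by $\lceil B\sum_{i>j}s_i/\ln2\rceil$ pairs of parallel edges. One copy joins the origin to $\mathrm{in}_j$. Another joins $\mathrm{out}_j$ to a common sink.

We call the acyclic network built so far the *core*. It has $\mathrm O^*(N^6)$ edges, so its light edges have total slope $\mathrm O^*(N^{-2})$.

**Final pair.** Join the sink to the destination by two parallel edges, each of cost $N^{-8}(1-\theta)+2N^{12}y_e$.

Softmin factorizes over networks in series. The final pair therefore has loads $1/2$ in every iteration and does not affect the core. It does ensure that $L\ge N^{12}$, and hence
$$q_t\lesssim N^{-6}\qquad\text{whenever }\tau_{t-1}\le m+1.\tag{A1}$$
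Until the last step of the proof, all paths and vectors refer to the core.

There is a unique path $S^*$ whose two branches both have index $2m$. It contains $o$ and costs at most $N^3+1$ at any load. Every other path costs at least $B$. Thus the core equilibrium is $\mathbf 1_{S^*}$.

### A.2 Analysis of the clock

Set $s_0=0$ and $s_{2m+1}=\infty$. Iteration $t$ belongs to *phase $j$* if $s_j\le\tau_t<s_{j+1}$. A path is *regular* in that iteration if both its branches have index $j$. Let $\varepsilon_t$ be the mass of irregular paths under $z_t$. Let $\hat x_t$ be the mean load conditioned on regularity. Define
$$\delta_t=\min_{1\le i\le2m}|\tau_t-s_i|,\qquad t^*=\max\{t:\tau_t\le m+2\Delta\}.$$
The $k$-th *window* is $W_k=\{t:k\le\tau_t<k+\Delta\}$. By (A1), its total step is $Q_k=\sum_{t\in W_k}q_t=\Delta+\mathrm O^*(N^{-6})$. Regular paths use layer $k$ only in $W_{k-1}$ and $W_k$, where $W_0=\emptyset$. They use $o$ only when $\tau_t\ge m$.

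With $q_0=0$, expanding Algorithm 1 gives $c_{t,e}=\tau_tb_e+g_{t,e}$, where
$$g_{t,e}=h_e\sum_{i=0}^{t-1}\omega_{i,t}x_{i,e},\qquad\omega_{i,t}=q_i\sum_{l=i+1}^t\frac{q_l}{\tau_l}+\frac{q_{i+1}^2}{\tau_{i+1}},\qquad\sum_{i<t}\omega_{i,t}=\tau_t .$$
If $\tau_{l-1}\ge1/2$, then $0\le\ln(\tau_l/\tau_{l-1})-q_l/\tau_l\le4q_l^2$. Together with (A1), this yields
$$\sum_{i<t:\ \tau_i\ge1/2}\bigl|\omega_{i,t}-q_i\ln(\tau_t/\tau_i)\bigr|\lesssim N^{-6}\qquad(t\le t^*).\tag{A2}$$

**Lemma A1.** *We have $\sum_{t\le t^*}q_t\varepsilon_t\lesssim N^{-6}$. Moreover, $\varepsilon_t\le e^{-B/4}$ if $\tau_t<1/2$, and $\varepsilon_t\le e^{-B\delta_t/2}$ if $t>t^*$.*

*Proof.* Let $\Lambda_j=B\sum_{i>j}(s_i-\tau_t)$. Ignoring congestion, a branch of index $j$ has total softmin weight between $e^{\Lambda_j}$ and $2e^{\Lambda_j}$. In phase $j$, we have $\Lambda_j-\Lambda_{j'}\ge B\delta_t$ for all $j'\ne j$.

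The logarithm of the number of paths between entrances and exits is $\mathrm O^*(1)$. Apart from the clock intercepts, the cumulative cost of any path lies between $0$ and $8K\tau_t+\sum_eg_{t,e}$. Therefore
$$\varepsilon_t\le e^{R_t-B\delta_t},\qquad 1\le R_t\lesssim1+\tau_t+\sum_eg_{t,e}\lesssim N^3(1+\tau_t).$$
This proves the claim for $\tau_t<1/2$. For $t>t^*$, we have $\delta_t=\tau_t-m-\Delta>\Delta$, so $1+\tau_t\lesssim N^2\delta_t$. Hence $R_t\le B\delta_t/2$, which proves the last claim.

Let $R=\max_{t\le t^*}R_t$. The function $\tau\mapsto\min\{1,\exp(R-B\min_{1\le i\le2m}|\tau-s_i|)\}$ has integral at most $4m(R+1)/B$ and total variation at most $4m$. Comparing its Riemann sum with its integral gives
$$\sum_{t\le t^*}q_t\varepsilon_t\lesssim RN^{-6}.\tag{A3}$$
The crude bound $R\lesssim N^3$ shows that this sum is $\mathrm O^*(N^{-3})$. We now use (A2) and $x_{i,e}\le\hat x_{i,e}+\varepsilon_i$. For $t\le t^*$, every rail satisfies $g_{t,e}\lesssim N^2(\Delta+N^{-3})\lesssim1$. Regular use of $o$ occurs only where $\ln(\tau_t/\tau_i)\le2\Delta$, so $g_{t,o}\lesssim N^3(\Delta^2+N^{-3})\lesssim1$. Light edges contribute $\mathrm O^*(N^{-2})$ in total. Thus $R\lesssim1$, and applying (A3) again proves the first claim. ∎

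### A.3 Simulation of the doubling map

The derivative of a softmin probability is minus the covariance of the event's indicator with $\dot c_t^\top\mathbf 1_S$. Hence every such probability, conditional or not, has logarithmic derivative at most $2\|\dot c_t\|_1$ in absolute value. Since $x_{t,e}-\hat x_{t,e}$ is $\varepsilon_t$ times a difference of two conditional probabilities,
$$|x_{t,e}-\hat x_{t,e}|\le\varepsilon_t,\qquad|\dot x_{t,e}-\dot{\hat x}_{t,e}|\le6\varepsilon_t\|\dot c_t\|_1.\tag{A4}$$

Let $t_k=\max W_k$ for $k<m$, and let $t_m=t^*$. Set
$$D_k(\theta)=\max\Bigl\{1,\ \max_{t\le t_k}\|\dot c_t\|_1\Bigr\}.$$
We write $\mathrm O_k(\delta)$ for a differentiable function of $\theta$ whose value is $\mathrm O^*(\delta)$ and whose derivative is $\mathrm O^*(\delta D_k)$, pointwise on $[-1,1]$. All loads up to time $t_k$ are $\mathrm O_k(1)$.

If $e$ is a rail or $o$, then (A2), (A4), and Lemma A1 give
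$$g_{t,e}=h_e\sum_{i<t:\ \tau_i\ge1}q_i\ln(\tau_t/\tau_i)\,\hat x_{i,e}+\mathrm O_k(N^{-3})\qquad(t\le t_k).\tag{A5}$$
In particular, $g_{t,o}=\mathrm O_k(1/N)$. The sum of $g_{t,e}$ over any set of light edges is $\mathrm O_k(N^{-2})$.

Define the signals
$$u_1=\theta,\qquad u_{k+1}=\frac1{Q_k}\sum_{t\in W_k}q_t\sum_r\alpha_r\hat x_{t,(k,r)}\qquad(1\le k<m).$$
They satisfy $u_k=\mathrm O_k(1)$. Let $\pi_r(u)\propto e^{\kappa_ru}$ be a distribution on $\{\pm1\}^2$. Under it, $r_1$ and $r_2$ have means $\tanh(u/K)$ and $\tanh(Ku)$, respectively. Thus
$$\varphi(u):=\sum_r\alpha_r\pi_r(u)=2K\tanh(u/K)-\tanh(Ku).$$

**Lemma A2.** *For $k\in[m]$ and $t\in W_k$,*
$$\hat x_{t,(k,r)}=\pi_r(u_k)+\mathrm O_k(1/N).\tag{A6}$$
*Consequently, $u_{k+1}=\varphi(u_k)+\mathrm O_k(1/N)$ for $k<m$. Moreover, $D_k\lesssim\max_{j\le k}|\dot u_j|$.*

*Proof.* Suppose that the exponents of a softmin distribution have derivatives $\mathrm O^*(D_k)$. Perturbing each exponent by $\mathrm O_k(1/N)$ changes every event probability by $\mathrm O_k(1/N)$. Indeed, all probabilities change by factors $1+\mathrm O^*(1/N)$, and the covariance formula then bounds the change in their derivatives. We use this observation twice.

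Let $k<m$ and $t\in W_k$. So far, regular paths have used layer $k+1$ only within $W_k$. By (A5), its rails have cumulative cost $\mathrm O_k(N^2\Delta^2)=\mathrm O_k(N^{-2})$. Condition on a regular path using $(k,r)$. Its next rail is then distributed according to the edge multiplicities, up to $\mathrm O_k(1/N)$. Averaging over $r$ gives
$$\hat x_{t,(k+1,r')}=\frac14-\frac{\kappa_{r'}}{28K^2}\sum_r\alpha_r\hat x_{t,(k,r)}+\mathrm O_k(1/N).\tag{A7}$$

For $i\in W_k$ and $t\in W_{k+1}$, our choice of slopes gives
$$h^{(k+1)}Q_k\ln(\tau_t/\tau_i)=28K^2+\mathrm O^*(N^{-2}).$$
Substitute (A7) into (A5). The terms from $W_{k+1}$ itself contribute $\mathrm O_{k+1}(N^{-2})$, so
$$c_{t,(k+1,r)}=7K^2-\kappa_ru_{k+1}+\mathrm O_{k+1}(1/N)\qquad(t\in W_{k+1}).$$
Similarly, $c_{t,(1,r)}=2K-\kappa_ru_1+\mathrm O_1(1/N)$ for $t\in W_1$.

In window $k$, equally many regular paths use each rail of layer $k$. They have the same clock intercepts, and the rest of their cumulative cost outside layer $k$ is $\mathrm O_k(1/N)$. This proves (A6), and the formula for $u_{k+1}$ follows.

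Finally, let $U_k=\max_{j\le k}|\dot u_j|\ge1$. By (A6) and (A7), every rail satisfies $|\dot{\hat x}_{i,e}|\lesssim U_k+D_k/N$ for $i\le t_k$. Since $h_e\Delta\lesssim1$, (A5) gives the same bound for $|\dot g_{t,e}|$. The output edge and the light edges contribute $\mathrm O^*(D_k/N)$ to $\|\dot c_t\|_1$, and the intercepts contribute $\mathrm O^*(1)$. Therefore $D_k\lesssim U_k+D_k/N$. The last term can be absorbed by our choice of $N$. ∎

**Lemma A3.** *There is a set $\Theta'\subseteq[-1,1]$ of measure at least $2(1-1/m)$ on which*
$$|u_m|\le1,\qquad\dot u_m\ge2^{m-2},\qquad D_m\lesssim\dot u_m .$$

*Proof.* Let $\rho=1/(2m^2)$ and $I=\{u:\rho\le|u|\le1-\rho\}$. Since $K\rho=m/2$, for large $m$ and $u\in I$ we have
$$|\varphi(u)-(2u-\operatorname{sgn}u)|\le K^{-2}+2e^{-m}\le m^{-3},$$
$$\varphi'(u)\ge2-2K^{-2}-4Ke^{-m}\ge2-m^{-3}.$$
By Lemma A2, the error $u_{k+1}-\varphi(u_k)$ has absolute value at most $m^{-3}$. Its derivative has absolute value at most $m^{-3}\max_{j\le k}|\dot u_j|$.

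Define $\Theta_k=\{\theta:u_1,\dots,u_k\in I\}$. For $k<m$, induction shows that on $\Theta_k$,
$$|u_{k+1}|\le1-\rho,\qquad\dot u_{k+1}\ge(2-1/m)\dot u_k\ge(2-1/m)^k\ge2^{k-1}.$$

The set $\Theta_1$ consists of two intervals and omits measure $4\rho$. Suppose that $\Theta_k$ consists of at most $2^k$ intervals. On each of them, $u_{k+1}$ is increasing. Hence the condition $|u_{k+1}|<\rho$ removes at most one subinterval, of length at most $2\rho/2^{k-1}$. It follows that $\Theta_{k+1}$ has at most $2^{k+1}$ intervals and omits additional measure at most $4\rho$.

Take $\Theta'=\Theta_m$. It omits measure at most $4m\rho=2/m$. The bound on $D_m$ follows from Lemma A2. ∎

### A.4 Persistence of the error

**Lemma A4.** *For every $T\ge t^*$ and every core edge $e$,*
$$\dot Y_{T,e}=\sum_{t\le t^*}q_t\dot{\hat x}_{t,e}+\mathrm O^*(N^{-6}D_m).$$
*Every rail also satisfies $Y_{T,e}\lesssim1$.*

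*Proof.* For $t\le t^*$, use (A4) and Lemma A1. For $t>t^*$, the only regular path is $S^*$, so $\dot{\hat x}_t=0$. Assume inductively that $\|\dot x_i\|_\infty\le2D_m$ for all $i<t$, as holds for $i\le t^*$. Then
$$\|\dot c_t\|_1\lesssim N^3\tau_tD_m\lesssim N^5\delta_tD_m .$$
Since $B\delta_t\ge N^4$, (A4) and Lemma A1 imply
$$\|\dot x_t\|_\infty\le B\delta_te^{-B\delta_t/2}D_m\le e^{-B\delta_t/4}D_m .$$
This closes the induction. Since $\tau_{t^*}\ge m+\Delta$, comparison with an integral gives $\sum_{t>t^*}q_te^{-B\delta_t/4}\le4/B$. The first claim follows. The second follows from the same sum, because rails satisfy $x_{t,e}\le\varepsilon_t$ for $t>t^*$. ∎

*Proof of Theorem 1.* Fix $\theta\in\Theta'$, and put $U=\dot u_m$. The accuracy assumption implies $y_{T,o}\ge1/2$, which forces $T>t^*$. Indeed, for $T\le t^*$, Lemma A1 gives $y_{T,o}\le e^{-B/4}$ if $\tau_T<1/2$, and $y_{T,o}\lesssim\Delta$ otherwise.

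Outside $W_m$, the load $\hat x_{t,o}$ is independent of $\theta$. Inside $W_m$, (A6) gives
$$\hat x_{t,o}=\tfrac12\bigl(1+\tanh(u_m/K)\bigr)+\mathrm O_m(1/N).$$
Lemmas A3 and A4 therefore yield
$$\dot Y_{T,o}\ge\frac{U}{4KN^2}.\tag{A8}$$
They also yield $|\dot Y_{T,e}|\lesssim N^{-2}U$ for rails and $|\dot Y_{T,e}|\lesssim U$ for light edges. For clock edges, $\hat x_{t,e}\in\{0,1\}$ is independent of $\theta$, so $|\dot Y_{T,e}|\lesssim N^{-6}U$.

The social cost of the core satisfies
$$\tau_T\dot F_T^{\rm core}=\sum_e\dot b_eY_{T,e}+\sum_e(b_e+2h_ey_{T,e})\dot Y_{T,e}.$$
By the preceding estimates, all terms other than that of $o$ sum to $\mathrm O^*(U)$. Hence
$$\tau_T\dot F_T^{\rm core}\ge\frac{NU}{4K}-\mathrm O^*(U)\ge4U\ge2^m.\tag{A9}$$
By (1), $\tau_T\le T^2/N^{12}$. Thus (A8) and (A9) show that both $\dot y_{T,o}$ and $\dot F_T^{\rm core}$ are at least $2^m/T^2$.

It remains to normalize the slopes. Multiply all costs by $N^8$ and divide all steps by $N^8$. This preserves the iterates and gives a bijection between admissible schedules. All coefficients are now polynomially bounded integers. Replace each edge of slope $h$ by $h$ edges of slope one in series, putting its intercept on the first. This preserves path weights, path costs, and $L$, and leaves $m^{\mathrm O(1)}$ edges.

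The final pair now contributes exactly $-1$ to both $\dot F$ and $\dot F_T$, and the contribution of the core has been multiplied by $N^8$. This proves (b). Part (a) follows from Section A.1, since no edge of $S^*$ has a cost depending on $\theta$. ∎

## B Proof of Proposition 1

Let $s_t=\mu(\eta_0t\nabla f(\bar y_t;\theta))$, and let $\Sigma_t$ be the covariance of the corresponding distribution. Put $G_t=\frac{\mathrm d}{\mathrm d\theta}\nabla f(\bar y_t;\theta)$ and $\beta(y)=\partial_\theta\nabla f(y;\theta)$. Since $\nabla f$ is affine in $y$ and $\dot s_t=-\eta_0t\Sigma_tG_t$,
$$G_{t+1}=\frac{t}{t+2}(I-2\eta_0H\Sigma_t)G_t+\frac2{t+2}\beta(s_t).$$
A random variable with range of length $2\sqrt L$ has variance at most $L$, so $0\preceq H^{1/2}\Sigma_tH^{1/2}\preceq LI$. Thus $I-2\eta_0H\Sigma_t$ is nonexpansive in $\|\cdot\|_{H^{-1}}$. Induction gives $\|G_t\|_{H^{-1}}\le\max_y\|\beta(y)\|_{H^{-1}}$ for $t\ge1$. The first claim follows from $H\dot{\bar y}_t=G_t-\beta(\bar y_t)$.

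In the games of Appendix A, the final pair again splits equally. The core path $S^*$ is cheaper than every other core path by at least $1$ at every load. The other core paths therefore have softmin mass at most $de^{-t/L}$, and
$$\|\dot s_t\|\le n^{\mathrm O(1)}\,t\min\{1,de^{-t/L}\}.$$
The second claim follows from $\bar y_T=\frac2{T(T+1)}\sum_{t<T}(t+1)s_t$, together with $L,\ln d\le n$ and $\dot y=0$. ∎

## C Proofs of Theorems 2 and 3

Fix $\theta$. Apply the fixed change of coordinates $y\mapsto H^{1/2}(y-y(\theta))$ and $c\mapsto H^{-1/2}c$, which preserves $L$ and the form of Algorithm 1. The strategies become a finite set $V$, the equilibrium becomes $0$, and the Hessian there becomes $I$. With $g=\nabla f(0)$, the excess cost of $v\in V$ is $\langle g,v\rangle\ge0$.

Let $V_0$ consist of the strategies in the smallest face containing $0$, so that $E=\operatorname{span}V_0$. Let $P$ be the orthogonal projector onto $E$, and let $P^\perp=I-P$. Then $Pg=0$ and $J=-P\beta$. Write $\varepsilon_t=z_t(V\setminus V_0)$, and let $\Sigma_t$ be the covariance under $z_t$.

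The letter $C$ denotes constants independent of $t$, which may change between occurrences. Under the assumptions of Theorem 3, all constants used in its proof, including those in $\mathrm O(\cdot)$, are $M^{\mathrm O(1)}$.

### C.1 Convergence of the iterates

The function $\phi(c)=\ln\sum_{v\in V_0}e^{-\langle c,v\rangle}$ is nonnegative. It has a unique minimizer $c^*\in E$, because $0$ lies in the relative interior of $\operatorname{conv}V_0$. The softmin distribution on $V_0$ at $c^*$ is the maximum-entropy equilibrium. Its covariance $\Sigma_*$ has range $E$ and positive eigenvalues in $[1/C,L]$. Define
$$\psi_t=\ln\sum_{v\in V}e^{-\langle c_t,v\rangle}-\phi(c^*)=\bigl[\phi(Pc_t)-\phi(c^*)\bigr]-\ln(1-\varepsilon_t)\ge0 .$$
Let $D(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle$ and $\mathcal E_t=\tau_tD(y_t,0)+\psi_t$. We first recall the standard estimate [16, 18], retaining its dissipation terms.

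**Lemma C1.** *For every admissible schedule,*
$$\mathcal E_t+q_t\langle g,x_t\rangle\le\mathcal E_{t-1}-\tau_{t-1}D(y_{t-1},w_t)-q_tD(0,w_t).\tag{C1}$$
*In particular, $\mathcal E_t\le\ln d$, and the first bound in (1) holds.*

*Proof.* We have $y_t-w_t=(q_t/\tau_t)(x_t-x_{t-1})$. Also, $x_t-x_{t-1}$ equals $\frac12\|z_t-z_{t-1}\|_1$ times a difference of two points of $\mathcal C$. Pinsker's inequality gives
$$\tau_tD(y_t,w_t)\le\frac{Lq_t^2}{2\tau_t}\|z_t-z_{t-1}\|_1^2\le\mathrm{KL}(z_t\|z_{t-1})=\psi_{t-1}-\psi_t-q_t\langle\nabla f(w_t),x_t\rangle .$$
Expanding $D$ and substituting $\tau_ty_t=\tau_{t-1}y_{t-1}+q_tx_t$ proves (C1). Sum over $t$ and use $\mathcal E_0\le\ln d$. ∎

From now on, we use the standard schedule.

**Lemma C2.** *We have*
$$\|y_t\|+\|w_t\|+\varepsilon_t\le C/t^2,\qquad\|\Sigma_t-\Sigma_*\|\le C/t,\qquad\sum_tt\varepsilon_t\le C .$$
*For $t\ge C$, strategies with positive excess cost have total mass at most $e^{-t^2/C}$.*

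*Proof.* Lemma C1 and strong convexity give $\|y_t\|,\|w_t\|\le C/t$. Hence $\|c_t-\tau_tg\|\le Ct$. The softmin normalizer is at least $1$, so $z_t(v)\le e^{Ct-\tau_t\langle g,v\rangle}$. Together with $\ln d\le n$, this proves the last claim.

The Hessian of $\phi$ is $C$-Lipschitz, since its derivative is a third central moment. Thus $\phi$ is $1/C$-strongly convex in a ball of radius $1/C$ around $c^*$ in $E$. For $r=\|Pc_t-c^*\|$, convexity now gives $\phi(Pc_t)-\phi(c^*)\ge\min\{r,r^2\}/C$. Since $\psi_t\le\ln d$, we obtain $r\le C$ and
$$r^2/C\le\phi(Pc_t)-\phi(c^*)\le r\|\nabla\phi(Pc_t)\|.$$
Furthermore, $\|x_t+\nabla\phi(Pc_t)\|\le C\varepsilon_t$ and $\varepsilon_t\le-\ln(1-\varepsilon_t)\le2(1+\ln d)\varepsilon_t$. These estimates imply
$$\psi_t\le C(\|x_t\|^2+\varepsilon_t),\qquad\varepsilon_t+\|x_t\|^2+\|\Sigma_t-\Sigma_*\|^2\le C\psi_t.\tag{C2}$$

Consider the Lyapunov function $\mathcal V_t=\tau_t\mathcal E_t$, which satisfies $\|Y_t\|^2\le C\mathcal V_t$. The definition of $w_t$ gives the identity
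$$\tau_t\bigl(\tau_{t-1}\|y_{t-1}-w_t\|^2+q_t\|w_t\|^2\bigr)=q_t\tau_{t-1}\|y_{t-1}\|^2+q_t^2\|x_{t-1}\|^2 .$$
Within distance $C/t$ of $0$, we have $D(u,w)=\frac12\|u-w\|^2(1+\mathrm O(1/t))$. Multiply (C1) by $\tau_t$, and use $\tau_t\mathcal E_{t-1}=\mathcal V_{t-1}+q_t\mathcal E_{t-1}$. The leading terms in $\|y_{t-1}\|^2$ cancel. For $t\ge C$, we obtain
$$\mathcal V_t\le(1+C/t^2)\mathcal V_{t-1}+q_t\psi_{t-1}-\tfrac14q_t^2\|x_{t-1}\|^2\le(1+C/t^2)\mathcal V_{t-1}+Cq_{t-1}\varepsilon_{t-1},$$
where the second inequality uses (C2). Consequently,
$$\mathcal V_t\le C+C\sum_{s\le t}q_s\varepsilon_s.\tag{C3}$$

At a nondegenerate equilibrium, the exponential mass bound already shows that the sum is at most $C$. In general, choose a vector $h$ exposing the face, with $\langle h,v\rangle=0$ on $V_0$ and $\langle h,v\rangle\ge1$ on $V\setminus V_0$. This vector is not needed for Theorem 3. We have
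$$\sum_{s\le t}q_s\varepsilon_s\le\langle h,Y_t\rangle\le C\sqrt{\mathcal V_t}.$$
Together with (C3), this bounds both $\mathcal V_t$ and the sum.

Hence $\|Y_t\|\le C$ and $\psi_t\le C/t^2$. The remaining claims follow from (C2) and $w_t=(Y_{t-1}+q_tx_{t-1})/\tau_t$. ∎

### C.2 Convergence of the derivatives

We treat full and truncated backpropagation together. Start the derivative recursion with $\dot c_{t_0}=\dot Y_{t_0}=0$, where $t_0=0$ gives the full derivative. Let $\Sigma_*^+$ be the pseudoinverse of $\Sigma_*$, and define
$$a_t=\dot c_t-(\tau_t-\tau_{t_0})P^\perp\beta+\Sigma_*^+J,\qquad Z_t=\dot Y_t-\tau_tJ .$$
The final derivative error is $Z_T/\tau_T$. Also put
$$X_t=\Bigl(Pa_t,\ \frac{2PZ_{t-1}}{t+1}\Bigr),\qquad\sigma_t=\tau_t\|\Sigma_tP^\perp\beta\|,\qquad\rho_t=\frac1t+\frac{\|a_t\|+\|a_{t+1}\|}{t^2}+\sigma_t .$$

**Lemma C3.** *For $t\ge t_1\ge\max\{C,t_0+1\}$,*
$$\|P^\perp(Z_t-Z_{t-1})\|\le Ct\bigl(\varepsilon_t(1+\|a_t\|)+\sigma_t\bigr),\tag{C4}$$
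$$\|P^\perp(a_{t+1}-a_t)\|\le C\|P^\perp Z_t\|/t+C\rho_t,\tag{C5}$$
$$\|X_t\|\le Ce^{-(t-t_1)/C}\|X_{t_1}\|+C\sum_{s=t_1}^{t-1}e^{-(t-s)/C}\rho_s.\tag{C6}$$

*Proof.* Let $\xi_t=\dot x_t-J$. Then $Z_t=Z_{t-1}+q_t\xi_t$. From $\dot x_t=-\Sigma_t\dot c_t$,
$$\xi_t=-\Sigma_ta_t-(\tau_t-\tau_{t_0})\Sigma_tP^\perp\beta+(\Sigma_t-\Sigma_*)\Sigma_*^+J .$$
Since $P^\perp$ annihilates $V_0$, we have $\|P^\perp\Sigma_t\|\le C\varepsilon_t$. Lemma C2 therefore gives
$$\|P^\perp\xi_t\|\le C\varepsilon_t(1+\|a_t\|)+\sigma_t,\qquad P\xi_t=-\Sigma_*Pa_t+\mathrm O(\|Pa_t\|/t+\rho_t).\tag{C7}$$
This proves (C4).

At $w_{t+1}$, the Hessian is $I+\mathrm O(t^{-2})$ and $\partial_\theta\nabla f=\beta+\mathrm O(t^{-2})$. Differentiating Step 2 and using $J+\beta=P^\perp\beta$ gives
$$a_{t+1}-a_t=\bigl(I+\mathrm O(t^{-2})\bigr)\,q_{t+1}(\dot w_{t+1}-J)+\mathrm O(1/t).$$
Inverting the matrix and substituting Step 1 yields
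$$a_{t+1}-a_t=\frac2{t+2}(Z_t+q_{t+1}\xi_t)+\mathrm O(\rho_t).\tag{C8}$$
Applying $P^\perp$ proves (C5). Applying $P$ and using (C7) gives
$$X_{t+1}=\mathcal AX_t+\mathrm O(\|X_t\|/t+\rho_t),\qquad\mathcal A=\begin{pmatrix}I-2G&I\\-G&I\end{pmatrix},\qquad G=2\eta\Sigma_*|_E .$$
Each eigenvalue $\kappa\in[1/C,1/2]$ of $G$ produces a $2\times2$ block of $\mathcal A$ with eigenvalues $1-\kappa\pm\mathrm i\sqrt{\kappa(1-\kappa)}$. They have modulus $\sqrt{1-\kappa}$ and are at least $1/C$ apart. Thus $\mathcal A$ contracts by a factor $1-1/C$ in a norm that is $C$-equivalent to the Euclidean norm. For $t\ge C$, this contraction absorbs the term $\mathrm O(\|X_t\|/t)$. Iterating proves (C6). ∎

*Proof of Theorem 2.* Lemma C2 gives the bound on $y_T$. For the derivatives, take $t_0=0$. We always have $\sigma_t\le Ct^2\varepsilon_t$.

Suppose that $y$ is differentiable at $\theta$. Both $\dot y$ and $-\dot y$ lie in the tangent cone of $\mathcal C$ at $0$, so $\dot y\in E$. For a minimum-cost strategy $v$, the function
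$$\theta'\mapsto\langle\nabla f(y(\theta');\theta'),\,v-y(\theta')\rangle$$
is nonnegative and vanishes at $\theta$. Its derivative is therefore zero, which gives $\langle\dot y+\beta,v\rangle=0$. Taking $v\in V_0$ shows that $\dot y=J$. It then follows that $P^\perp\beta$ is orthogonal to every minimum-cost strategy. By the last claim of Lemma C2, $\sigma_t$ decays exponentially.

Take $p=2$ in general, and any $p\in(0,2]$ at a differentiability point. In either case, $\sigma_t\le Ct^p(\varepsilon_t+t^{-3})$. Let
$$\Gamma_t=1+\max_{1\le s\le t}\|a_s\|/s^p .$$
Since $\sum_ss(\varepsilon_s+s^{-3})<\infty$, (C4) and Kronecker's lemma give
$$\|P^\perp Z_t\|\le C+C\Gamma_t\sum_{s\le t}s^{p+1}(\varepsilon_s+s^{-3})=o(t^p)\,\Gamma_t .$$
Also, $\rho_t\le1/t+Ct^{p-2}\Gamma_{t+1}=o(t^{p-1})\Gamma_{t+1}$. Summing (C5) and applying (C6) yield
$$\|P^\perp a_t\|=o(t^p)\,\Gamma_t,\qquad\|X_t\|=o(t^{p-1})\,\Gamma_t .$$
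For large $t$, we thus have $\|a_t\|/t^p\le\Gamma_t/2$, which implies $\Gamma_t\le\max\{\Gamma_{t-1},2\}$. So $\Gamma_t$ is bounded. The same estimates now give $\|Z_T\|=o(T^p)$, and hence $\|\dot y_T-J\|=o(T^{p-2})$. ∎

*Proof of Theorem 3.* For a sufficiently large exponent $a$, the assumptions ensure $t_0\ge T/2\ge C$. By nondegeneracy and Lemma C2, $\varepsilon_t+\sigma_t\le e^{-t^2/C}$ for $t\ge t_0$. The zero initialization of the derivatives gives
$$P^\perp Z_{t_0}=0,\qquad\|P^\perp a_{t_0+1}\|\le C,\qquad\|X_{t_0+1}\|\le CT .$$
Let $A=\max_{t_0<t\le T+1}\|a_t\|$. For $t_0<t\le T$, the definition of $\rho_t$ and (C4) yield
$$\rho_t\le C/T+CA/T^2,\qquad\|P^\perp Z_t\|\le C(1+A)/T^2 .$$
For $t_0<t\le T+1$, (C5) and (C6) then give
$$\|P^\perp a_t\|\le C+CA/T,\qquad\|X_t\|\le CTe^{-(t-t_0)/C}+C/T+CA/T^2 .$$
Hence $A\le CT+CA/T$, so $A\le CT$. Since $T-t_0\ge M^a\ln T$, it follows that $\|X_{T+1}\|\le C/T$. Thus $\|Z_T\|\le C$. Dividing by $\tau_T$ and returning to the original coordinates completes the proof. ∎
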